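# Covering with a Polymatroid Oracle in Õ(ρ/ε^{8/5}) Calls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian relaxation solves a covering problem with $m$ constraints and width $\rho$ to accuracy $\epsilon$ using $O(\rho\log m/\epsilon^2)$ calls to a linear optimization oracle. Klein and Young showed that this is optimal for general polytopes, over a range of parameters. The width-modulated oracle that Bahmani, Goel and Munagala use for densest subgraph is special: it is the greedy algorithm of a polymatroid. We ask whether such an oracle still has to be called $1/\epsilon^2$ times, and show that it does not.

For every polymatroid of width $\rho$, we give a randomized algorithm that makes $\tilde O(\rho/\epsilon^{8/5})$ oracle calls in expectation and has no other access to the instance. It returns either a violated constraint or an average of oracle answers that covers every element to $1-\epsilon$. We also show, non-algorithmically, that $\lceil\rho/\epsilon\rceil$ answers suffice on every feasible instance.

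## 1 Introduction

In Lagrangian relaxation, a coordinator puts prices on the constraints, an oracle optimizes against these prices, and the answers are averaged. Bahmani, Goel and Munagala [4] used this scheme to find dense subgraphs in MapReduce. Each oracle call costs two phases, so the number of calls is the quantity to minimize. With multiplicative weights [2] it is $O(\rho\log m/\epsilon^2)$, and the *width modulation* technique of [4] makes $\rho$ a constant.

In this paper we study the remaining factor $1/\epsilon^2$. Later algorithms avoid it by replacing the oracle with a stronger one [16]. We ask whether it can be avoided by keeping the oracle and choosing better prices. For general polytopes the answer is no [13]. We show that for polymatroids, which include the modulated program of [4], the answer is yes.

### 1.1 Problem Formulation and Results

Let $E$ be a set of $m$ elements. A *polymatroid* is a monotone submodular function $f:2^E\to\mathbb R$ with $f(\emptyset)=0$. We are given a *width* $\rho\ge1$ such that $f(\{e\})\le\rho$ for all $e$. We write $f(e\mid S)=f(S\cup\{e\})-f(S)$.

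Given prices $y>0$, the procedure $\mathrm{Oracle}(y)$ sorts $E$ by decreasing price, breaking ties by index. It returns the *greedy vector* $g(y)$, where $g_e(y)=f(e\mid\text{elements before }e)$.

For $\epsilon\in(0,1/2]$, the **Polymatroid Covering** problem asks for one of the following, using only the oracle:

- a *violated set*, meaning a set $S$ with $f(S)<|S|$; or
- an *$\epsilon$-cover*, meaning an average $x$ of oracle answers with $x_e\ge1-\epsilon$ for every $e$.

In [4], $E$ is the edge set of a graph. Each vertex $v$ distributes at most $D$ units among its edges, giving edge $e$ an amount $\alpha_{ev}\le q$. Each edge $e=(u,v)$ requires $\alpha_{eu}+\alpha_{ev}\ge1$. The coverage returned by their oracle is the greedy vector of

$$f(S)=\sum_v\min\{D,\;q\deg_S(v)\},\tag{1}$$

which has width $2q$. Another example is fractionally covering a matroid with $k$ bases. There $f$ is $k$ times the rank function, and the oracle finds a maximum weight base.

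**Our Results.**

- **Fewer calls.** Polymatroid Covering can be solved with an expected $O\big(\rho\,\epsilon^{-8/5}\log^{11/5}(m\rho/\epsilon)\big)$ oracle calls (Theorem 1). The output is always correct, and the extra work is $O(m)$ real operations per call.
- **Short covers.** If no set is violated, some $\lceil\rho/\epsilon\rceil$ greedy vectors form an $\epsilon$-cover, whatever the value of $m$ (Theorem 2). This is only an existence statement.

Linear dependence on $\rho$ is necessary: if $f(S)=m=\rho$ for all non-empty $S$, each answer covers one element. We do not know whether the exponent $8/5$ is optimal. Our gain is in the oracle model, and faster methods exist for densest subgraph on an explicitly given graph.

### 1.2 Technique: A Fixed Pool of Perturbations

Accelerated methods need a smooth objective, whereas $g(y)$ jumps when two prices cross. Perturbing the prices at random smooths the objective in expectation. However, estimating that expectation to accuracy $\epsilon$ again takes $1/\epsilon^2$ samples.

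We therefore draw a small pool of perturbations once and reuse it. Two answers under the same perturbation can be subtracted, and their difference is small unless prices have crossed. Crossings of well separated prices are paid for by a decrease in our potential function. Crossings of nearly tied prices are not, and the algorithm adapts to the pool, so it might steer towards ties. Our main lemma bounds the ties for *all* price vectors in the relevant range at once.

This bound does not help for an element whose price is rising quickly. We give such an element slightly more credit than it receives from the oracle. A price cannot rise quickly for long, so the total extra credit is small.

### 1.3 Related Work

Klein and Young [13] prove an $\Omega(\rho\log m/\epsilon^2)$ lower bound for algorithms that output a convex combination of oracle answers. It applies, for example, when $\rho$ is fixed and $1/\epsilon$ is a small power of $m$. Their instances are random $0/1$ matrices.

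For a general polymatroid given by its greedy oracle, the best previous bounds we know are $O(\rho\log m/\epsilon^2)$ calls by multiplicative weights and $\tilde O(m)$ calls by cutting planes [14]. Up to logarithmic factors, Theorem 1 improves the first by $\epsilon^{-2/5}$, and beats the second when $\rho/\epsilon^{8/5}\ll m$. The general guarantees for iterated peeling, Frank–Wolfe and Wolfe's algorithm in [6, 10] also scale as $1/\epsilon^2$. Differences of greedy vectors are used in [3, 5] to save function evaluations in submodular minimization.

With more access to the instance, $1/\epsilon$ is attainable. Nguyen and Ene [16] solve the modulated densest subgraph program in $O(\log m/\epsilon)$ iterations of a regularized, non-linear oracle. Diakonikolas and Kornowski [7] solve explicit packing and covering programs with $\tilde O(1/\epsilon)$ matrix-vector products.

Our price update is assembled from known parts: randomized smoothing [8], variance reduction [11], its accelerated forms [1, 12], and optimistic exponential weights with a correction term [18]. These variance reduction analyses assume smooth summands, and ours are piecewise linear. Lemmas 2 and 3 replace that assumption. The proof of Theorem 2 follows the Shapley–Folkman argument and the forest rounding of [15]; see [17] for related dimension-free rounding.

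**Roadmap.** Section 2 presents the algorithm and its analysis. Appendix A constructs short covers.

## 2 Polymatroid Covering

### 2.1 The Oracle and Duality

Let $C(y)=y\cdot g(y)$. We use the following standard facts about the greedy algorithm [9], for positive vectors $y,z$.

- **(G1)** We have $0\le g_e(y)\le\rho$ and $y\cdot g(z)\le C(y)$. In particular, $C$ is convex.
- **(G2)** We have $C(y)=\int_0^\infty f(\{e:y_e\ge t\})\,dt$. Hence $C(y\vee z)+C(y\wedge z)\le C(y)+C(z)$, where $\vee,\wedge$ denote coordinatewise maximum and minimum.
- **(G3)** If $b$ directly follows $e$ in the order and the two are swapped, the greedy vector changes by moving a non-negative amount from $e$ to $b$.

**Lemma 1.** *If $C(y)<\|y\|_1$, a violated set can be read off from $g(y)$.*

*Proof.* By (G2), some level set $S$ of $y$ has $f(S)<|S|$. On each level set, $f(S)=\sum_{e\in S}g_e(y)$. ∎

### 2.2 The Pool

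Let $A$ be a sufficiently large constant. Set $\Lambda=A\ln(2m\rho/\epsilon)$ and $L=\ln(m\rho\Lambda/\epsilon)$, and let

$$\sigma=\frac\epsilon\Lambda,\quad \delta=\Big(\frac\sigma\Lambda\Big)^{3/5},\quad M=\Big\lceil\rho\Big(\frac\Lambda\sigma\Big)^{4/5}\Big\rceil,\quad \eta=\frac\delta\rho,\quad h=\eta M,\quad W=8\rho m,\quad U=\frac{5W}\sigma .$$

In the lemmas, $O(\cdot)$ hides absolute constants independent of $A$. Taking $A$ large makes $L/\Lambda$, $\sigma$, $\delta$ and $1/M$ smaller than any given constant, which we use without comment. The logarithms of $M$, $U$, $1/\sigma$ and $1/\delta$ are $O(L)$, and

$$\delta^2h\le2\sigma/\Lambda,\qquad \delta M^2\ge\rho^2\Lambda/\sigma,\qquad \delta h\le1,\qquad\sigma h\le1.\tag{2}$$

Let $\gamma=\sigma/M$. For $i=1,\dots,M$ and $e\in E$, draw independent integers $J_{ie}$ with $\Pr[J_{ie}=j]\propto\exp(-|j|/M)$. Put $\xi_{ie}=\exp(\epsilon/4+\gamma J_{ie})$. The vectors $\xi_1,\dots,\xi_M$ form the *pool*. Writing $\circ$ for the coordinatewise product, define

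$$F_i(u)=C(\xi_i\circ u),\qquad a_i(u)=\xi_i\circ g(\xi_i\circ u).$$

Let $F(u)$ and $a(u)$ be their averages over $i$. Computing $a_i(u)$ takes one oracle call. By (G1), $a_i(w)\cdot u\le F_i(u)$, with equality when $w=u$.

We measure how close $e$ is to a tie by the second difference

$$\beta_{ie}(u,t)=F_i(u+t\mathbf 1_e)+F_i(u-t\mathbf 1_e)-2F_i(u).$$

**Lemma 2.** *With probability at least $0.9$, the pool is **good** in the following sense. All $\xi_{ie}$ lie in $[1,\exp(\epsilon/2)]$, and for all $u\in[1,U]^E$ and all $0\le v\le\sigma u/100$,*

$$\frac1M\sum_{i,e}\beta_{ie}(u,v_e)\le112\sum_e\frac{v_e^2\,a_e(u)}{\sigma u_e}+O\Big(\frac{\rho\sigma L}M\Big)\|u\|_1 .$$

*Proof.* The first property fails with probability at most $2mM\exp(-\Lambda/4)\le0.05$. We prove the second in three steps.

**Step 1: One perturbation.** Fix integers $p_e$, and integers $k_e\ge1$ with $\omega_e:=k_e/M\le1/28$. Drop the index $i$, and give $e$ the *level* $X_e=p_e+J_e$. Define

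$$\varphi_e(t)=f(e\mid\{b\ne e:X_b\ge t\})/\rho .$$

This function is non-decreasing with values in $[0,1]$. Put

$$\varphi_e^+=\varphi_e(X_e+k_e),\qquad\varphi_e^-=\varphi_e(X_e-k_e+1),\qquad\tau_e=\varphi_e^+-\varphi_e^- .$$

We claim that for every $H\subseteq E$,

$$\mathbb E\exp\Big(\tfrac14\sum_{e\in H}(\tau_e-28\omega_e\varphi_e^-)\Big)\le1.\tag{3}$$

Order the *slots* $(t,e)$ by decreasing $t$ and then by index, and place $e$ in slot $(X_e,e)$. Let $\rho\,\psi_e(t)$ be the marginal value of $e$ given the other elements placed before slot $(t,e)$. Then $\varphi_e(t)\le\psi_e(t)\le\varphi_e(t+1)$. Write $\psi_e=\psi_e(X_e)$.

First reveal the slots from the top. (Formally, start at a high level and pass to the limit.) If $e$ is still unplaced at slot $(t,e)$, it is placed there with probability $\pi_t=\Pr[X_e=t\mid X_e\le t]$. Adjacent values of $J_e$ have probabilities within a factor $\exp(1/M)$. Hence $\pi_t\le1-\exp(-1/M)$ and $\pi_{t-1}\le\exp(2/M)\pi_t$, so $\pi_{t-k_e}\le(1+3\omega_e)\pi_t$. Shifting the summation index gives, for every outcome,

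$$\sum_{t\ge X_e}\pi_t\big(\varphi_e(t+k_e)-\psi_e(t)\big)\le3\omega_e\sum_{t\ge X_e}\pi_t\psi_e(t).\tag{4}$$

The numbers $x=\varphi_e(t+k_e)-\psi_e(t)$ and $x'=12\omega_e\psi_e(t)$ lie in $[0,1]$ and are known before the slot is revealed. Since $\exp(x-x')-1\le2x-x'/2$, the factor

$$\exp\big(\mathbf 1[X_e=t](x-x')-\pi_t(2x-x'/2)\big)$$

has conditional expectation at most $1$. Multiply these factors over $e\in H$ and $t\ge X_e$. By (4), the terms $\pi_t(2x-x'/2)$ have a non-positive sum. Therefore

$$\mathbb E\exp\sum_{e\in H}(\varphi_e^+-\psi_e-12\omega_e\psi_e)\le1.\tag{5}$$

Next reveal the slots from the bottom. The elements before a slot are exactly those not yet placed, so $x=\psi_e(t)-\varphi_e(t-k_e+1)\in[0,1]$ is known in advance. The placement probability is at most $1/M$. Thus $\exp(\mathbf 1[X_e=t]x-2x/M)$ has conditional expectation at most $1$. Since $x\le\varphi_e(t+1)-\varphi_e(t+1-k_e)$, the values $x$ for $t\le X_e$ sum to at most $k_e\varphi_e^+$. Therefore

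$$\mathbb E\exp\sum_{e\in H}(\psi_e-\varphi_e^--2\omega_e\varphi_e^+)\le1.\tag{6}$$

The summands of (5) and (6) add up to at least $\tau_e-14\omega_e\varphi_e^+\ge\tau_e/2-14\omega_e\varphi_e^-$. Cauchy–Schwarz now gives (3).

**Step 2: Union bound.** Restore the index $i$, and let

$$r_e=\max\Big\{0,\ \sum_i(\tau_{ie}-28\omega_e\varphi_{ie}^-)\Big\}.$$

The perturbations are independent, so (3) still holds when its exponent is also summed over $i$. It holds as well for the restriction of $f$ to any $I\subseteq E$.

There are $\exp(O(Ln))$ ways to choose a set $I$ of size $n$, a subset $H\subseteq I$, and integers $0\le p_e\le\gamma^{-1}\ln U$ and $k_e\le M/28$ for $e\in I$. Apply Markov's inequality and a union bound, and then take $H=\{e:r_e>0\}$. With probability at least $0.95$, all such $I,p,k$ satisfy

$$\sum_{e\in I}r_e\le O(L)\,|I|,\tag{7}$$

where $r$ is computed in the restriction to $I$.

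**Step 3: Arbitrary prices.** Assume (7) and the bound on $\xi$. Given $u$ and $v$, set $p_e=\lfloor\gamma^{-1}\ln u_e\rfloor$ and $k_e=\lceil2v_e/(\gamma u_e)\rceil+1$. Then

$$\omega_e\le\frac{2v_e}{\sigma u_e}+\frac2M\le\frac1{28}.$$

Changing $u_e$ by at most $v_e$ changes $\ln u_e$ by at most $\gamma(k_e-1)$. During such a change, elements of level at least $X_e+k_e$ stay ahead of $e$, and those of level at most $X_e-k_e$ stay behind. So the greedy value of $e$ stays in $[\rho\varphi_{ie}^-,\rho\varphi_{ie}^+]$.

As $1\le\xi_{ie}\le2$, we obtain $\beta_{ie}(u,v_e)\le2\rho v_e\tau_{ie}$ and $\rho\varphi^-_{ie}\le a_{ie}(u)\le2\rho$. Hence

$$\frac1M\sum_i\beta_{ie}(u,v_e)\le56\,v_e\omega_ea_e(u)+\frac{2\rho v_er_e}M\le112\frac{v_e^2a_e(u)}{\sigma u_e}+O\Big(\frac{\rho\sigma}M\Big)u_e(1+r_e).$$

It remains to show that $\sum_eu_er_e=O(L)\|u\|_1$. For $t>0$, let $I=\{b:u_b\ge t/8\}$. If $u_e\ge t$ and $b\notin I$, then under every perturbation

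$$X_e-X_b\ge(\ln8-\epsilon/2)/\gamma-1>k_e .$$

So restricting to $I$ does not change $r_e$, and (7) gives $\sum_{e:u_e\ge t}r_e\le O(L)|I|$. Integrating over $t$ completes the proof. ∎

From now on we fix a good pool. In particular, $0\le a_{ie}\le2\rho$.

### 2.3 Stability of the Answers

**Lemma 3.** *Let $u\in[1,U]^E$, $y>0$ and $w=u+hy$. Put*

$$\Delta_i=a_i(w)-a_i(u),\qquad B=F(u)-a(w)\cdot u,\qquad\chi_e=\min\{1,\,y_e/(\delta u_e)\}.$$

*Then*

$$\frac{250\,\delta\eta}M\sum_{i,e}y_e|\Delta_{ie}|\le\frac BM+750\,\delta\eta\sum_ey_e\chi_ea_e(w)+O\Big(\frac{\rho\sigma L}{M^2}\Big)\|u\|_1 .$$

*Proof.* Let $v=500\,\delta h\,y$. Call $e$ *slow* if $y_e\le\delta u_e$. By (2), slow elements have $v_e\le\chi_e\sigma u_e/100$.

Fix $i$, and let $B_i=F_i(u)-a_i(w)\cdot u$. Let $z$ be a vector with $u+z>0$ whose non-zero entries all have the same sign. Using $a_i(w)\cdot(u+z)\le F_i(u+z)$ and then (G2),

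$$\Delta_i\cdot z\le B_i+F_i(u+z)-F_i(u)-a_i(u)\cdot z\le B_i+\sum_e\big[F_i(u+z_e\mathbf 1_e)-F_i(u)-a_{ie}(u)z_e\big].$$

Apply this twice. First take $z_e=v_e$ on the slow elements with $\Delta_{ie}>0$, and then take $z_e=-v_e$ on the other slow elements, with $z$ zero elsewhere. Each bracket is at most $\beta_{ie}(u,|z_e|)$, because the same bracket for $-z_e$ is non-negative. Hence

$$\sum_{e\text{ slow}}v_e|\Delta_{ie}|\le2B_i+\sum_{e\text{ slow}}\beta_{ie}(u,v_e).$$

The remaining elements have $\chi_e=1$ and $|\Delta_{ie}|\le a_{ie}(u)+a_{ie}(w)$. Averaging over $i$ and applying Lemma 2 to the slow part of $v$,

$$\frac1M\sum_{i,e}v_e|\Delta_{ie}|\le2B+\sum_ev_e\chi_e\big(2a_e(u)+a_e(w)\big)+O\Big(\frac{\rho\sigma L}M\Big)\|u\|_1 .\tag{8}$$

Finally, transform the order of $\xi_i\circ u$ into that of $\xi_i\circ w$ by adjacent swaps of inverted pairs. If $b$ overtakes $e$, then $\xi_{ib}u_b\le\xi_{ie}u_e$ and $\xi_{ib}w_b\ge\xi_{ie}w_e$. Subtracting gives $\xi_{ib}y_b\ge\xi_{ie}y_e$, and dividing gives $\chi_b\ge\chi_e$. By (G3), no swap decreases $\sum_e\xi_{ie}y_e\chi_eg_e$. Thus

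$$\sum_ey_e\chi_ea_e(u)\le\sum_ey_e\chi_ea_e(w).$$

Substitute this into (8) and divide by $2M$. ∎

### 2.4 The Price Update

We maintain accumulated prices $u$, initially $\mathbf 1$, and deficits $d$, initially $0$. We run $\lceil1/(\sigma h)\rceil$ *epochs*, each as follows.

1. Compute $a_i(u)$ for all $i$, and their average $a(u)$.
2. Perform $M$ *steps*. In each step, set
$$\theta_e=\min\Big\{1,\frac{\exp(d_e)}{\delta u_e}\Big\},\qquad s_e=1+1500\,\delta\theta_e,\qquad y_e=\exp\big(d_e+\eta(1-s_ea_e(u))\big),$$
and $w=u+hy$. Draw $i$ uniformly, and compute $\Delta=a_i(w)-a_i(u)$ and $G=a(u)+\Delta$. Update
$$d_e\leftarrow d_e+\eta(1-s_eG_e)+7\delta\eta|\Delta_e| .$$
If now $\sum_e\exp(d_e)>W$, the run *overflows*: execute item 4 and stop.
3. For each $i$ independently, choose one of this epoch's $M$ vectors $w$ uniformly, and *record* the answer $g(\xi_i\circ w)$.
4. Add to $u$ the sum of this epoch's vectors $\eta y$.

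The factor $s_e$ is the extra credit described in Section 1.2. A complete run has $N$ steps, where $1/\sigma\le\eta N\le2/\sigma$. In every step, $s_e\le2$ and $y_e$ is within a factor $2$ of $\exp(d_e)$. So $\|y\|_1\le2W$ and $\|u\|_1\le U$ throughout.

### 2.5 Rounding Step: Recovering a Violated Set

Let $\Phi(u)=F(u)-\|u\|_1$. If $\Phi(u)<0$, then $C(\xi_i\circ u)<\|\xi_i\circ u\|_1$ for some $i$. In that case, $M$ further calls and Lemma 1 produce a violated set.

**Lemma 4.** *The probability that the run overflows and ends with $\Phi(u)\ge0$ is at most $0.05$.*

*Proof.* Consider the potential

$$Z=\sum_e\exp(d_e)+\Phi(\mathbf 1)+\sum_{\text{steps so far}}\frac{\Phi(w)-\Phi(u)}M .$$

Initially $Z\le2\rho m=W/4$. Item 4 replaces $u$ by the average of the epoch's vectors $w$, counting $w=u$ for steps not executed. By convexity, at termination $Z\ge\sum_e\exp(d_e)+\Phi(u)$. So it suffices to bound the probability that the final $Z$ exceeds $W$.

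Consider one step. The new value of $d_e$ is $\ln y_e+x_e$, where $x_e=-s_e\eta\Delta_e+7\delta\eta|\Delta_e|$ and $|x_e|\le3\eta|\Delta_e|\le6\delta$. Use $1-\exp(-t)\le t$ and $\exp(x_e)\le1+x_e+x_e^2$. The sum $\sum_e\exp(d_e)$ then grows by at most

$$\eta\sum_ey_e(1-s_ea_e(u))+Y,\qquad\text{where }\ Y=\eta\sum_ey_e\big(-s_e\Delta_e+25\delta|\Delta_e|\big).$$

Let $\lambda=6/W$. We have $|Y|\le3\eta\sum_ey_e|\Delta_e|\le12\delta W$, and therefore

$$\exp(\lambda Y)\le1+\lambda Y+\lambda^2Y^2\le1+\lambda\eta\sum_ey_e\big(-s_e\Delta_e+250\delta|\Delta_e|\big).$$

The last term of $Z$ changes by exactly $\eta\,y\cdot(a(w)-\mathbf 1)-B/M$, with $B$ as in Lemma 3. Conditioned on the past, $\mathbb E\Delta=a(w)-a(u)$. Together these give

$$\frac1\lambda\ln\mathbb E\exp\big(\lambda(Z_{\rm new}-Z)\big)\le-1500\,\delta\eta\sum_ey_e\theta_ea_e(w)-\frac BM+250\,\delta\eta\,\mathbb E\sum_ey_e|\Delta_e| .$$

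Since $\chi_e\le2\theta_e$, Lemma 3 bounds the right side by $O(\rho LW/M^2)$. By (2), the total over at most $2\rho/(\sigma\delta)$ steps is $O(L/\Lambda)W\le W/4$. The final potential thus satisfies $\mathbb E\exp(\lambda Z)\le\exp(\lambda W/2)$, and $\Pr[Z>W]\le\exp(-3)<0.05$. ∎

### 2.6 Recovering the Cover

We first show that the estimates $G$ nearly cover each element. They are not oracle answers, so we then compare them with the recorded answers. All sums below range over the steps.

**Lemma 5.** *If the run does not overflow, then for every $e$,*

$$\sum\eta(1-G_e)+3\sum\eta^2\Delta_e^2\le O(L).$$

*Proof.* Drop the index $e$. Let $P=\sum\delta\eta|\Delta|$ and $Q=\sum\theta\eta G$. The final deficit is

$$\sum\eta(1-G)-1500\,\delta Q+7P\le\ln W.\tag{9}$$

To bound $Q$, consider

$$\Gamma=\int_{-\infty}^d\min\Big\{1,\frac{\exp(t)}{\delta u}\Big\}\,dt .$$

It is non-negative, starts at $1+\ln(1/\delta)$, and does not increase when $u$ grows. A step changes $d$ by $x=\eta-s\eta G+7\delta\eta|\Delta|$, where $|x|\le10\delta$. This changes $\Gamma$ by at most $\theta(\exp(x)-1)\le\theta(x+10\delta|x|)$.

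Since $G\ge-|\Delta|$, we have $|x|\le\eta+s\eta G+5\eta|\Delta|$ and $sG\ge G-1500\,\delta|\Delta|$. So

$$x+10\delta|x|\le2\eta-(1-10\delta)\eta G+O(\delta\eta|\Delta|).$$

Multiplying by $\theta$ and summing gives $Q\le O(L+P+\sum\eta\theta)$.

Suppose an epoch raises $u$ to $u'$. Since $\theta\le2y/(\delta u)$ and $\delta h\le1$, its contribution to $\sum\eta\theta$ is at most

$$\min\Big\{h,\frac{2(u'-u)}{\delta u}\Big\}\le\frac2\delta\min\Big\{1,\frac{u'-u}u\Big\}\le\frac2\delta\log_2\frac{u'}u .$$

Hence $\sum\eta\theta=O(L/\delta)$, and $1500\,\delta Q\le O(L)+P$. Insert this in (9) and use $3\eta^2\Delta^2\le6\delta\eta|\Delta|$. ∎

**Lemma 6.** *The probability that the run does not overflow and the recorded answers fail to average to an $\epsilon$-cover is at most $0.05$.*

*Proof.* Fix $e$. Let $x_t=\eta\Delta_e$ in step $t$, and let $\mathbb E_t$ denote expectation given the earlier steps. For $|x|\le1/4$ we have $\exp(x-3x^2)\le1+x-x^2$. So the partial products of

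$$\exp\big(x_t-3x_t^2-\mathbb E_t[x_t-x_t^2]\big)$$

form a non-negative supermartingale.

For a recorded pair $(i,w)$, let $x'=\eta(a_{ie}(w)-a_{ie}(u))$. Condition on all the steps of a run without overflow. The choices in item 3 do not affect the steps, so they remain independent and uniform. Within an epoch, each pair of a perturbation and a step is recorded with probability $1/M$, which is also its weight in $\mathbb E_t$. Using $\exp(-x)\le1-x+x^2$, we get

$$\mathbb E\Big[\exp\Big(-\sum x'\Big)\Bigm|\text{steps}\Big]\le\exp\Big(-\sum_t\mathbb E_t[x_t-x_t^2]\Big).$$

Combine the two estimates and apply Markov's inequality. Outside an event of probability $1/(20m)$, the run either overflows or satisfies

$$\sum x'\ge\sum_t(x_t-3x_t^2)-\ln(20m).$$

Suppose the latter holds and there is no overflow. Let $\bar a_e$ be the average of $a_{ie}(w)$ over the $N$ recorded pairs. By Lemma 5,

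$$\eta N(1-\bar a_e)=\sum\eta(1-G_e)+\sum_tx_t-\sum x'\le O(L).$$

Thus $\bar a_e\ge1-O(\sigma L)\ge1-\epsilon/2$. The recorded answers therefore average at least $(1-\epsilon/2)\exp(-\epsilon/2)\ge1-\epsilon$ on $e$. A union bound over $e$ finishes the proof. ∎

### 2.7 Number of Oracle Calls

An attempt draws a pool and runs the price update. It then looks for a violated set if the run overflowed, and averages the recorded answers otherwise. By Lemmas 2, 4 and 6, it succeeds with probability at least $0.8$. Success can be checked directly, so we repeat until it occurs.

An attempt makes at most $3N+M\le8\rho/(\sigma\delta)=8\rho\Lambda^{11/5}/\epsilon^{8/5}$ calls. Counting arithmetic, exponentials and random draws at unit cost, we have proved the following.

**Theorem 1.** *For every polymatroid of width $\rho\ge1$ and every $\epsilon\in(0,1/2]$, a violated set or an $\epsilon$-cover can be found with an expected*

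$$O\left(\frac{\rho\,\log^{11/5}(m\rho/\epsilon)}{\epsilon^{8/5}}\right)$$

*oracle calls, and $O(m)$ further operations per call.*

**Corollary 1.** *Consider the densest subgraph program of [4] with $q=2$ and a given $D>0$. An expected $\tilde O(\epsilon^{-8/5})$ calls to its oracle produce either a subgraph of density greater than $D$, or an average $\alpha$ of oracle answers with $\alpha_{eu}+\alpha_{ev}\ge1-\epsilon$ on every edge.*

*Proof.* Apply Theorem 1 to (1) with $\rho=4$. We round a violated set $S$ as in [4]. Let $V_1=\{v:2\deg_S(v)\ge D\}$. Then $|S|>D|V_1|+2\sum_{v\notin V_1}\deg_S(v)$, so more than $D|V_1|$ edges lie inside $V_1$. ∎

## References

1. Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. STOC 2017.
2. S. Arora, E. Hazan, S. Kale. The multiplicative weights update method: a meta-algorithm and applications. Theory of Computing, 2012.
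3. B. Axelrod, Y. P. Liu, A. Sidford. Near-optimal approximate discrete and continuous submodular function minimization. SODA 2020.
4. B. Bahmani, A. Goel, K. Munagala. Efficient primal-dual algorithms for MapReduce. WAW 2014.
5. D. Chakrabarty, Y. T. Lee, A. Sidford, S. C. Wong. Subquadratic submodular function minimization. STOC 2017.
6. C. Chekuri, K. Quanrud, M. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. SODA 2022.
7. J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805, 2026.
8. J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optimization, 2012.
9. J. Edmonds. Submodular functions, matroids, and certain polyhedra. In Combinatorial Structures and Their Applications, 1970.
10. E. Harb, Y. Yassin, C. Chekuri. Corporate needs you to find the difference: Revisiting submodular and supermodular ratio optimization problems. arXiv:2505.17443, 2025.
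11. R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NIPS 2013.
12. P. Joulani, A. Raj, A. György, C. Szepesvári. A simpler approach to accelerated optimization: Iterative averaging meets optimism. ICML 2020.
13. P. Klein, N. E. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. SIAM J. Computing, 2015.
14. Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. FOCS 2015.
15. J. K. Lenstra, D. Shmoys, É. Tardos. Approximation algorithms for scheduling unrelated parallel machines. Mathematical Programming, 1990.
16. T. D. Nguyen, A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. arXiv:2405.18809, 2024.
17. T. Nguyen, R. Vohra. (Near-)substitute preferences and equilibria with indivisibilities. J. Political Economy, 2024.
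18. J. Steinhardt, P. Liang. Adaptivity and optimism: An improved exponentiated gradient algorithm. ICML 2014.

## A Short Covers

The lower bound of [13] rests on instances in which no short combination of answers is a cover. We show that for polymatroids, such an argument cannot give more than $\lceil\rho/\epsilon\rceil$.

Write $x(S)=\sum_{e\in S}x_e$. The *base polytope* $\mathcal B$ consists of all $x$ with $x(E)=f(E)$ and $x(S)\le f(S)$ for every $S$. It lies in $[0,\rho]^E$. If no set is violated, it contains a point $x\ge\mathbf 1$ [9].

**Theorem 2.** *For every $x\in\mathcal B$ and every integer $T\ge1$, there are greedy vectors $g^1,\dots,g^T$ with $\|\sum_tg^t-Tx\|_\infty\le\rho$. In particular, if no set is violated, some $\lceil\rho/\epsilon\rceil$ greedy vectors form an $\epsilon$-cover.*

*Proof.* Take an extreme point $(x^1,\dots,x^T)$ of the polytope defined by $x^t\in\mathcal B$ and $\sum_tx^t=Tx$. Call $S$ *tight* for $t$ if $x^t(S)=f(S)$. By submodularity, tight sets are closed under union and intersection.

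For each $t$, choose a maximal chain of tight sets, and call its successive differences *blocks*. No tight set splits a block, since otherwise the chain could be extended. So moving a small amount of $x^t$ between two elements of one block keeps it in $\mathcal B$.

Form the bipartite graph that joins each element to the $T$ blocks containing it. Along a cycle we could move a small amount in either direction without changing $\sum_tx^t$, contradicting extremality. So the graph is a forest. Root each tree at an element.

We obtain $g^t$ by listing the blocks of $t$ in chain order and choosing an order inside each block. The values of $g^t$ on a block depend only on the order inside that block. By tightness, $g^t_e\ge x^t_e$ if $e$ is first in its block, and $g^t_e\le x^t_e$ if it is last. In all cases $|g^t_e-x^t_e|\le\rho$.

Process the elements from the roots down. When we reach $e$, only its parent block, if any, has been ordered, so its error lies in $[-\rho,\rho]$. Order its child blocks one at a time, putting $e$ first if its current error is negative and last otherwise. The error stays in $[-\rho,\rho]$. Every block has a parent element, so all blocks get ordered. ∎

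For unweighted averages, the order $1/\epsilon$ is best possible. Take two elements with $f(\{a\})=f(\{a,b\})=2$ and $f(\{b\})=1+2\epsilon$. The greedy vectors are $(2,0)$ and $(1-2\epsilon,1+2\epsilon)$. An $\epsilon$-cover must use the first with a frequency strictly between $0$ and $3\epsilon$.
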